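\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Neural networks achieve almost optimal uniform noise dampening\\ in every non-linear inverse problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown is to be recovered from $D$ non-linear measurements with Gaussian noise, and a single draw of the noise has to be tolerated for all unknowns at once. We determine the smallest possible error for every forward operator, every set of unknowns, and every error norm, up to a factor $2$ in the error and a power of $\log D$ in the noise level. It equals the best deterministic stability modulus of the problem among all seminorms on the data space in which the noise is small. We then show that a ReLU network, trained by stochastic gradient descent on a convex loss, attains this error up to factors of the same kind. The main step is a theorem in probability: with high probability, every sub-Gaussian vector in $\R^D$ is a polylogarithmic multiple of the difference of two standard Gaussian vectors. In particular, two summands suffice in Talagrand's convexity problem after a polylogarithmic dilation. A logarithmic loss is unavoidable.
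\end{abstract}

\section{Introduction}

Neural networks have become a standard tool for inverse problems \cite{AMOS}. In such a problem, an unknown $x$ in a set $K$ is to be recovered from measurements $F(x)+\eta\in\R^D$, where $F$ is the \emph{forward operator} and $\eta$ is noise. How well networks cope with the noise is disputed. They can be very sensitive to small worst-case perturbations \cite{ARPAH}, and yet they often perform well when trained and tested on noisy data \cite{GMM}.

Lerma Pineda and Petersen \cite{LP} offered an explanation of the second observation. Following \cite{AS}, they restrict $F$ to a $d$-dimensional set on which it has a Lipschitz continuous inverse. They then construct a ReLU network $f$ that \emph{dampens} Gaussian noise, in the sense that essentially only a fraction $d/D$ of the noise energy reaches the output. The quantity that their estimates control is
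\begin{equation}\label{eq:crit}
\E\,\sup_{x\in K}\|f(F(x)+\sigma G)-x\|^2 ,
\end{equation}
where $G$ is a standard Gaussian vector. Here the supremum is inside the expectation. One draw of the noise must be harmless for all unknowns, so the guarantee persists if the unknown depends on the noise. We call this \emph{uniform noise dampening}.

The theorem of \cite{LP} is a sufficient condition. It requires a smooth data manifold, a Lipschitz inverse, and noise that stays in a tube around the manifold. It does not say how much noise can be removed in a given inverse problem, or whether neural networks reach this limit. Whether gradient-based training finds robust networks is studied there only numerically. In this work, we address these three questions for arbitrary inverse problems.

\subsection{Our contribution}

A random vector $\eta$ is \emph{$s$-sub-Gaussian} if $\E e^{\langle\theta,\eta\rangle}\le e^{s^2|\theta|^2/2}$ for all $\theta$, where $|\cdot|$ is the Euclidean norm. We write $\mathrm R(\Phi)$ for the function realized by a ReLU network $\Phi$. The following statement summarizes Theorems \ref{thm:char} and \ref{thm:train}.

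\begin{theorem}\label{thm:intro}
There is a universal $c>0$ such that the following holds with $L=(c\log(2D))^c$. Let $K$ be a bounded subset of a normed space, let $F\colon K\to\R^D$ be bounded, and let $\sigma,r>0$. Suppose that \eqref{eq:crit} is at most $r^2$ for \emph{some} map $f$, of any kind. Then:
\begin{enumerate}
\item[(i)] There is a seminorm $\nu$ on $\R^D$ with $\E\nu(G)\le1$ such that, for all $x,x'\in K$,
\[
\nu(F(x)-F(x'))\le\sigma/L\quad\Longrightarrow\quad\|x-x'\|\le4r .
\]
\item[(ii)] There is a ReLU network $\Phi$ such that, for all $\delta\in(0,1)$ and all $\sigma/(L\sqrt{\log(2/\delta)})$-sub-Gaussian $\eta$,
\[
\E\,\sup_{x\in K}\|\mathrm R(\Phi)(F(x)+\eta)-x\|^2\le64r^2+\delta\diam(K)^2 .
\]
If $F(K)$ has a $\sigma/L$-net of $N$ points, then $\Phi$ has $\mathcal O(N^2D)$ weights in its hidden layers. It is found, with probability at least $0.99$, by $\mathcal O(N^2D)$ steps of stochastic gradient descent, which make no use of $f$.
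\end{enumerate}
\end{theorem}

No manifold structure, smoothness, convexity, or injectivity is assumed, and $\sigma$ is arbitrary. The comparison with $f$ holds for each individual inverse problem, and not only for the worst problem in a class.

Part (i) is a converse to \cite{LP}. There, noise is dampened by linear projections that separate the data and see little of the noise. Part (i) shows that, up to logarithms, \emph{this is the only mechanism}. A reconstruction map may use any non-linear feature of the Gaussian distribution, but a family of linear measurements does almost as well. This is specific to the criterion \eqref{eq:crit}. If the supremum is taken outside, then a polynomial loss in $D$ can be necessary (Proposition \ref{prop:sharp}).

We close this subsection with the ideas of the proof. Let $A$ be the set of values of $G$ for which $f$ succeeds. If $F(x)-F(x')\in\sigma(A-A)$, then $x$ and $x'$ produce a common input of $f$ and must be close. Thus we need to find a large convex set inside $A-A$. By duality, this amounts to \emph{hiding} an arbitrary sub-Gaussian vector $X$ in Gaussian noise: we need a vector $Z$, dependent on $X$, such that both $Z$ and $Z+X$ are almost Gaussian with the same polylogarithmic variance. This is Theorem \ref{thm:two}, and it is proved in three steps.
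\begin{enumerate}
\item[a)] A variational argument with a log-determinant potential splits the law of $X$ into \emph{regular} components. Their cumulant tensors are bounded \emph{relative to their covariance matrix}.
\item[b)] The relative bounds allow us to divide by the covariance matrix. We use this to construct $Z$, affine in $X$, such that $Z$ and $Z+X$ have Gaussian cumulants up to order about $\log D$. A Poincar\'e inequality then gives closeness in total variation.
\item[c)] The means of the components form a new sub-Gaussian vector with about half the second moment, and we iterate.
\end{enumerate}

\subsection{Related work}

\subsubsection{Noise robustness of learned reconstructions}
The survey \cite{NY} discusses the approach of \cite{LP} and its limitations. Training with added noise is analyzed in \cite{KSH} for linear estimators on subspaces. Denoising networks in a tube around a manifold are studied in \cite{YLL}. These results concern particular models and do not identify the optimum for a general problem.

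\subsubsection{Moduli of continuity in statistics}
Donoho \cite{Don} showed that a modulus of continuity determines the Gaussian minimax risk for a linear functional on a convex set. Juditsky and Nemirovski \cite{JN} minimize a polyhedral seminorm of the residual. They prove near-optimality for linear operators and special convex sets and norms. Our network implements an estimator of this type through pairwise tests, an idea of Le Cam and Birg\'e \cite{Bir}. The new part is the matching lower bound under Gaussian noise for non-linear $F$ and arbitrary $K$.

\subsubsection{Sums of Gaussian vectors}
Talagrand \cite{Tal} asked whether a bounded number of Minkowski summands of a set of large Gaussian measure always contains a large convex set. He showed that two summands do not suffice, even after dilation by a constant. Song \cite{Song} reformulated the question in terms of sums of Gaussian vectors. Hua, Song, and Tudose \cite{HST}, using \cite{vH}, proved that every sub-Gaussian vector is a constant multiple of a sum of \emph{three} Gaussian vectors. This does not apply to \eqref{eq:crit}, since two unknowns come with only two noise vectors. To our knowledge, no polylogarithmic bound for two summands was known. Our passage from random vectors to convex sets is a variant of Talagrand's duality argument in \cite{HST}.

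\subsubsection{Tools from high-dimensional probability}
Decompositions of measures at a small cost in entropy appear in \cite{Aus,Eld}. The link between envelopes of entropy functionals and maximal correlation, which gives (R1) below, is from \cite{AGKN}. Prescribing cumulants by polynomial perturbations of Gaussian vectors is the Cornish--Fisher method, see \cite{Dav}. Lemma \ref{lem:diagram} is in the spirit of \cite{MS}, and Lemma \ref{lem:tv} adapts an argument of Fathi \cite{Fat}.

\subsection{Outline}
Section \ref{sec:ip} states the characterization of the optimal error and discusses its sharpness. Section \ref{sec:two} proves the theorem on two Gaussian vectors, and Section \ref{sec:stab} derives the characterization from it. Section \ref{sec:nn} constructs and trains the network.

\section{Optimal noise dampening for general inverse problems}\label{sec:ip}

Let $K$ be a non-empty subset of a normed space $(\mathcal X,\|\cdot\|)$ and let $F\colon K\to\R^D$ be any map. This includes the transmissivity, Euler--Bernoulli, Volterra--Hammerstein, and gravimetric problems of \cite{LP}, without restricting the unknown to finite dimensions. We denote the standard Gaussian measure by $\gamma$.

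\begin{definition}
An error $r$ is \emph{attainable at noise level $\sigma$} if there are a map $f\colon\R^D\to\mathcal X$ and a Borel set $A$ with $\gamma(A)\ge3/4$ such that $\|f(F(x)+\sigma z)-x\|\le r$ for all $x\in K$ and $z\in A$. The infimum of the attainable errors is $U(\sigma)$.

A seminorm $\nu$ on $\R^D$ is \emph{admissible} if $\E\nu(G)\le1$. We set
\[
\omega_\nu(\tau)=\sup\{\|x-x'\|: x,x'\in K,\ \nu(F(x)-F(x'))\le\tau\},\qquad
\Omega(\tau)=\inf_{\nu\text{ admissible}}\omega_\nu(\tau).
\]
\end{definition}

By Markov's inequality, $2r$ is attainable if \eqref{eq:crit}, read as an outer expectation, is at most $r^2$.

\begin{theorem}\label{thm:char}
There is a universal $c>0$ such that, with $L_0=(c\log(2D))^c$, the following holds for all $K$, $F$, and $\sigma>0$. If $r$ is attainable at noise level $\sigma$, then $\omega_\nu(\sigma/L_0)\le2r$ for some admissible $\nu$. Moreover,
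\[
\tfrac12\,\Omega(\sigma/L_0)\le U(\sigma)\le\Omega(8\sigma).
\]
\end{theorem}

The proof is given in Section \ref{sec:stab}.

\begin{remark}
The seminorm $|\cdot|/\sqrt D$ is admissible. It gives the classical stability modulus at the full noise norm $\sigma\sqrt D$, that is, no dampening. The construction in \cite{LP} corresponds to a multiple of $\max_i|P_i\,\cdot\,|$, where the $P_i$ project onto tangent spaces. If $\Omega$ behaves like a power of $\tau$, then Theorem \ref{thm:char} determines $U(\sigma)$ up to a power of $\log D$.
\end{remark}

In particular, an error proportional to the noise level forces Lipschitz stability in a single admissible seminorm.

\begin{corollary}
Let $\sigma_j=2^j\sigma_0$. Suppose that $\kappa\sigma_j$ is attainable at level $\sigma_j$ for $j=0,\dots,J$, and that $\kappa\sigma_J\ge\diam K$. Then there is an admissible $\nu$ such that, with $C$ universal and for all $x,x'\in K$,
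\[
\|x-x'\|\le\max\big\{2\kappa\sigma_0,\ C\kappa L_0\sqrt{\log(J+2)}\,\nu(F(x)-F(x'))\big\}.
\]
\end{corollary}

\begin{proof}
Conditioning on $\langle G,v\rangle$ and applying Jensen's inequality shows that every admissible $\nu$ satisfies
\begin{equation}\label{eq:lip}
\nu(v)\le\sqrt{\pi/2}\,|v|\le2|v| .
\end{equation}
Let $\nu_j$ be the seminorm of Theorem \ref{thm:char} for $\sigma_j$. If $2\kappa\sigma_j<\|x-x'\|\le4\kappa\sigma_j$, then $\nu_j(F(x)-F(x'))>\sigma_j/L_0\ge\|x-x'\|/(4\kappa L_0)$. By \eqref{eq:lip} and Gaussian concentration, $\E\max_j\nu_j(G)=\mathcal O(\sqrt{\log(J+2)})$. It remains to normalize $\max_j\nu_j$.
\end{proof}

The next example shows that $L_0$ has to be at least of order $\sqrt{\log D}$. It also shows that a factor of order $D^{1/4}$ would be needed if the set $A$ could depend on $x$.

\begin{proposition}\label{prop:sharp}
For every $\epsilon>0$ and all large $D$, there is an inverse problem with $\Omega(2)\ge1$ and $U(\sqrt{\log D}/5)\le\epsilon$. In addition, for $\sigma=D^{1/4}/10$, some $f$ satisfies $\PP(\|f(F(x)+\sigma G)-x\|\le\epsilon)\ge0.99$ for each $x\in K$.
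\end{proposition}

\begin{proof}
Let $K=\{0\}\cup\{(1,\epsilon v):v\in\{\pm1\}^D\}\subset\R^{1+D}$ with the maximum norm, and let $F(0)=0$ and $F(1,\epsilon v)=v$. By Jensen's inequality, $\E\nu(G)\ge\sqrt{2/\pi}\,\E\nu(\operatorname{sign}G)$. So each admissible $\nu$ has $\nu(v)\le2$ for some $v\in\{\pm1\}^D$, and $\Omega(2)\ge1$.

To achieve the error $\epsilon$, it suffices to decide from $y=F(x)+\sigma G$ whether $x=0$. The statistic $D^{-1}\sum_i\cos(\pi y_i)$ equals $\xi=D^{-1}\sum_i\cos(\pi\sigma G_i)$ if $x=0$, and it equals $-\xi$ otherwise. For $\sigma=\sqrt{\log D}/5$, we have $\E\xi=e^{-\pi^2\sigma^2/2}\ge D^{-1/5}$ and $\Var\xi\le1/D$. Hence $\PP(\xi>0)\ge3/4$.

For the last claim, $|y|^2$ has mean $D\sigma^2$ or $D\sigma^2+D$, and variance at most $2D\sigma^4+4D\sigma^2$. We threshold at the midpoint and apply Chebyshev's inequality.
\end{proof}

\section{Sub-Gaussian vectors as differences of two Gaussian vectors}\label{sec:two}

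This section is devoted to the following result.

\begin{theorem}\label{thm:two}
There is a universal $c>0$ with the following property. For $D\in\mathbb N$ and $\delta\in(0,1/2)$ there is $0<L_1\le(c\log(D/\delta))^c$ such that every $1$-sub-Gaussian vector $X$ in $\R^D$ can be coupled with two standard Gaussian vectors $G_1,G_2$ so that
\[
\PP\big(X=L_1(G_2-G_1)\big)\ge1-\delta .
\]
\end{theorem}

We append zeros to $X$ and work in $\R^n$, where $n=\max\{D,\lceil1/\delta\rceil,n_0\}$ and $n_0$ is a sufficiently large universal constant. Throughout, $k=\lceil\log_2n\rceil$, and $C$ denotes universal constants. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector. The vectors $G,G',G''$ are standard Gaussian and independent of everything else.

\subsection{Tensor calculus}

A tensor of order $q$ is a $q$-linear form on $\R^n$. We call its arguments \emph{legs} and denote its Hilbert--Schmidt norm by $|T|$. Each splitting of the legs into two non-empty groups turns $T$ into a matrix, called a \emph{flattening}. Let $\|T\|_\flat$ be the largest operator norm of a flattening.

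\begin{lemma}\label{lem:gauss}
Let $T$ have order $q\le k$, and insert independent standard Gaussian vectors into $j\le q-2$ of its legs. Outside an event of probability $e^{-k^4/3}$, the resulting tensor has $\flat$-norm at most $k^{2j}\|T\|_\flat$.
\end{lemma}

\begin{proof}
After one insertion, each flattening is a matrix $\sum_lG_lM_l$ with independent standard normal $G_l$. Both $\|\sum M_lM_l^T\|$ and $\|\sum M_l^TM_l\|$ are squared norms of flattenings of $T$. By \cite[Theorem 1.5]{Tro}, the norm of such a $d_1\times d_2$ matrix exceeds $t\|T\|_\flat$ with probability at most $(d_1+d_2)e^{-t^2/2}$. We take $t=k^2$ and a union bound over at most $2^k$ flattenings and $k$ insertions, using $d_1+d_2\le2n^k\le2^{k^2+1}$.
\end{proof}

A \emph{diagram} is a connected multigraph without loops that carries a tensor at each vertex. An edge contracts one leg of each of its endpoints. The remaining legs are \emph{free}, and the \emph{value} of the diagram is the resulting tensor in the free legs.

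\begin{lemma}\label{lem:diagram}
Suppose that every vertex of a diagram has a free leg or is adjacent to two distinct vertices with free legs. Then the $\flat$-norm of the value is at most the product of the $\flat$-norms of the vertices.
\end{lemma}

\begin{proof}
Split the free legs into two non-empty groups. Attach the first group to a new vertex $s$ and the second to a new vertex $t$, and join $s$ to $t$. The new graph stays connected when $s$ or $t$ is removed. When another vertex is removed, the hypothesis shows that all remaining vertices are still connected to $s$ or $t$. So the graph is $2$-connected.

By \cite{LEC}, the vertices of a $2$-connected graph with an edge $st$ can be ordered so that $s$ is first, $t$ is last, and every other vertex has an earlier and a later neighbor. In this order, the flattening of the value is a composition of maps, one for each vertex. Each map is a flattening of the tensor at that vertex, tensored with an identity.
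\end{proof}

\subsection{Decomposition into regular components}

\begin{definition}
A centered random vector $X$ with finitely many values and $|X|\le2n^2$ is \emph{regular} if, with $Y=X+G$, every centered function $g=g(X)$ satisfies
\begin{align}
\|\E[g\mid Y]\|_2&\le\tfrac12\|g\|_2,\tag{R1}\\
|\E\Cov(g,Q(X,Y)\mid Y)|&\le\|g\|_2\,\|\nabla_xQ(X,Y)\|_2\tag{R2}
\end{align}
for all polynomials $Q(x,y)$ of degree at most two in $x$.
\end{definition}

By duality, (R1) gives $\Var\E[u(Y)\mid X]\le\frac14\Var u(Y)$. The Gaussian Poincar\'e inequality gives $\E\Var(u(Y)\mid X)\le\E|\nabla u(Y)|^2$. Hence
\begin{equation}\label{eq:poinc}
\Var u(Y)\le\tfrac43\,\E|\nabla u(Y)|^2 .
\end{equation}
Linear functions $u$ show that the covariance matrix $\Sigma$ of a regular vector satisfies $\Sigma\preceq I$.

We write $H$ for the Shannon entropy and $I(\cdot\,;\cdot)$ for the mutual information.

\begin{lemma}\label{lem:dec}
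Let $X$ have finitely many values and $|X|\le n^2$. There is a random label $\alpha$ with finitely many values such that $X-\E[X\mid\alpha]$ is regular conditionally on each value of $\alpha$, and
\[
I(X;\alpha)\le15k\,\E|X|^2+n^{-7}.
\]
\end{lemma}

\begin{proof}
For a law $\mu$ on the support of $X$, computing all quantities with $X\sim\mu$, we define
\[
\mathcal J(\mu)=4I(X;Y)+\E\,\chi(\Cov(X\mid Y)),\qquad
\chi(\Gamma)=\int_0^{n^4}\log\det(I+\Gamma/t)\,dt .
\]
This is a continuous, non-negative function on a simplex. Using $\log(1+s)\le\sqrt s$ for $t\le n^{-8}$ and $\log(1+s)\le s$ otherwise, we get $\chi(\Gamma)\le(1+12\log n)\operatorname{tr}\Gamma+n^{-7}$. Since $I(X;Y)\le\E|X|^2/2$, it follows that $\mathcal J(\mu)\le15k\,\E|X|^2+n^{-7}$.

Write the law $\mu_*$ of $X$ as a finite mixture $\E\mu_\alpha$ that maximizes $\E(H-\mathcal J)(\mu_\alpha)$. A maximizer exists by Carath\'eodory's theorem and compactness. Comparison with the trivial mixture gives
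\[
I(X;\alpha)=H(\mu_*)-\E H(\mu_\alpha)\le\mathcal J(\mu_*).
\]

It remains to prove (R1) and (R2), which are invariant under translations, for a component $\mu$. Let $g$ be centered under $\mu$, and let $\mu_u=(1+ug)\mu$ for small $|u|$. Splitting $\mu$ into $\mu_u$ and $\mu_{-u}$ cannot improve the mixture. Hence the second difference of $u\mapsto(H-\mathcal J)(\mu_u)$ at $0$ is non-positive. Put $\bar g=\E[g\mid Y]$. The density of $Y$ under $\mu_u$ is $1+u\bar g$ times its density under $\mu$. So the second derivatives of $H$ and $I(X;Y)$ at $0$ are $-\E g^2$ and $-\E\bar g^2$.

For the last term of $\mathcal J$, fix $Y=y$. Let $m$ and $\Gamma$ be the conditional mean and covariance of $X$, and set
\[
v=\Cov(X,g\mid y),\qquad M=\Cov((X-m)(X-m)^T,g\mid y).
\]
Under $\mu_u$, the conditional covariance is $\Gamma+sM-s^2vv^T$ with $s=u/(1+u\bar g)$. The function $\varphi(s)=\chi(\Gamma+sM-s^2vv^T)$ is concave. Hence the contribution $(1+u\bar g)\varphi(u/(1+u\bar g))$ of $y$ is concave in $u$, and its second derivative at $0$ is $\varphi''(0)$. We work in the subspace parallel to the affine hull of the support of $\mu$, in an eigenbasis of $\Gamma$ with eigenvalues $\lambda_i\in(0,n^4]$. Then
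\[
-\varphi''(0)=\int_0^{n^4}\Big(\sum_{i,j}\frac{M_{ij}^2}{(\lambda_i+t)(\lambda_j+t)}+2\sum_i\frac{v_i^2}{\lambda_i+t}\Big)dt
\ge\sum_{i,j}\frac{M_{ij}^2}{2(\lambda_i+\lambda_j)}+|v|^2=:W(y).
\]
Fatou's lemma now yields $4\E\bar g^2+\E W(Y)\le\E g^2$, which contains (R1).

For fixed $y$, write $Q=Q_0+\langle b,x-m\rangle+\frac12\langle x-m,B(x-m)\rangle$ with $B$ symmetric. Then
\[
\Cov(g,Q\mid y)=\langle b,v\rangle+\tfrac12\langle B,M\rangle,\qquad
\E[|\nabla_xQ|^2\mid y]\ge|b|^2+\tfrac12\sum_{i,j}(\lambda_i+\lambda_j)B_{ij}^2 .
\]
By Cauchy--Schwarz, $\Cov(g,Q\mid y)^2\le W(y)\,\E[|\nabla_xQ|^2\mid y]$. A second application, in $y$, gives (R2).
\end{proof}

\subsection{Cumulants of regular vectors}

Let $X$ be regular with covariance $\Sigma$. Put $\Lambda(\theta)=\log\E e^{\langle\theta,X\rangle}$, and let $\kappa_p=\nabla^p\Lambda(0)$ be the cumulant tensors. For $i=1,\dots,5k$, let $w_i=2^{1-i}$, and let $\Pi_i$ be the spectral projection of $\Sigma$ for the interval $(w_i^2/4,w_i^2]$. We say that a leg \emph{lies in block $i$} if applying $\Pi_i$ to it leaves the tensor unchanged. With $\Pi=\sum_i\Pi_i$, we have
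\begin{equation}\label{eq:tiny}
\E|X-\Pi X|^2\le n\,4^{-5k}\le n^{-9}.
\end{equation}

\begin{lemma}\label{lem:cum}
For $2\le p\le k$ and $i_1\le\dots\le i_p$, it holds that
$\|\kappa_p(\Pi_{i_1}\cdot,\dots,\Pi_{i_p}\cdot)\|_\flat\le(6k^2)^p\,w_{i_1}w_{i_2}$.
\end{lemma}

\begin{proof}
Let $\mathsf A_q=\nabla^q_\theta e^{\langle\theta,X\rangle-\Lambda(\theta)}|_{\theta=0}$ be the Appell tensors of $X$. They are centered for $q\ge1$. Those of $G$ are the Hermite tensors $\mathsf H_j$, and $\|\langle T,\mathsf H_j\rangle\|_2^2=j!|T|^2$ for symmetric $T$. We claim that, for symmetric $T$ of order $1\le q\le k$,
\begin{equation}\label{eq:appell}
\|\langle T,\mathsf A_q\rangle\|_2\le b_q|\Sigma^{1/2}T|,\qquad b_q=(3k)^{q-1},
\end{equation}
where $\Sigma^{1/2}$ acts on one leg. The case $q=1$ is clear. For $q\ge2$, consider the polynomial
\[
Q(x,y)=\Big\langle T,\ \nabla_\phi^2\nabla_\theta^{q-2}
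e^{\langle\phi,x\rangle+\langle\theta,y\rangle-\Lambda(\phi+\theta)-|\theta|^2/2}\Big|_{\phi=\theta=0}\Big\rangle ,
\]
which has degree at most two in $x$. At $(X,Y)$, the exponential is the product of the generating function of $\mathsf A$ at $\phi+\theta$ and that of $\mathsf H$ at $\theta$. Differentiating in $x$ multiplies it by $\phi$. Therefore, at $(X,Y)$,
\[
Q=\sum_{j=0}^{q-2}\tbinom{q-2}{j}\langle T,\mathsf A_{q-j}\otimes\mathsf H_j\rangle,\qquad
\nabla_xQ=2\sum_{j=0}^{q-2}\tbinom{q-2}{j}\,T(\,\cdot\,,\mathsf A_{q-1-j}\otimes\mathsf H_j).
\]
Let $g=\langle T,\mathsf A_q\rangle=\E[Q\mid X]$. By (R2) and (R1),
\[
\|g\|_2^2=\E\Cov(g,Q\mid Y)+\E\big[\E[g\mid Y]\,Q\big]\le\|g\|_2\big(\|\nabla_xQ\|_2+\tfrac12\|Q\|_2\big).
\]
We apply the induction hypothesis to the slices of $T$ and use $\binom{q-2}j\sqrt{j!}\le k^j$. This gives
\[
\|Q\|_2\le\|g\|_2+\sum_{j=1}^{q-2}k^jb_{q-j}|\Sigma^{1/2}T|,\qquad
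\|\nabla_xQ\|_2\le2\sum_{j=1}^{q-1}k^{j-1}b_{q-j}|\Sigma^{1/2}T| .
\]
As $k\ge4$, we obtain $\|g\|_2\le2\sum_{j=1}^{q-1}k^jb_{q-j}|\Sigma^{1/2}T|\le b_q|\Sigma^{1/2}T|$. This proves \eqref{eq:appell}.

Now restrict each leg of the matrix $\E[\mathsf A_q\otimes\mathsf A_{q'}]$ to a block. By \eqref{eq:appell} and symmetrization, its norm is at most $(3k)^{q+q'}ww'$, where $w$ and $w'$ are the largest weights on the two sides. Moreover,
\[
\Lambda(\phi+\theta)-\Lambda(\phi)-\Lambda(\theta)
=\log\Big(1+\sum_{q,q'\ge1}\frac{\langle\E[\mathsf A_q\otimes\mathsf A_{q'}],\phi^{\otimes q}\otimes\theta^{\otimes q'}\rangle}{q!\,q'!}\Big).
\]
We expand the logarithm and compare coefficients. Every flattening of $\kappa_p$ is then a linear combination of tensor products of such matrices, with the legs permuted within each side. The absolute values of the coefficients sum to at most $2^pp!$. All weights are at most $1$, so each product has norm at most $(3k)^pw_{i_1}w_{i_2}$.
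\end{proof}

\subsection{Hiding a regular vector in Gaussian noise}

Let $X$ still be regular. Let $a=k^{-C_1}$ for a sufficiently large universal $C_1$, and let $z=(z_1,\dots,z_k)$ consist of independent standard Gaussian vectors, independent of $X$. For $2\le q\le k$ and $1\le i\le j\le5k$, we consider tensors $T_q$ and $S_q^{ij}$ of order $q$. The first two legs of $S_q^{ij}$ are required to lie in the blocks $i$ and $j$, and
\begin{equation}\label{eq:ball}
\|T_q\|_\flat\le a^q,\qquad\|S_q^{ij}\|_\flat\le a^q\,w_j/w_i\ (\le a^q).
\end{equation}
We define centered random vectors $P$ and $P'=P+a^2\Pi X$ by
\begin{equation}\label{eq:P}
\langle\theta,P\rangle=\sum_{l=1}^k\langle\theta,z_l\rangle+\sum_qT_q(\theta,z_1,\dots,z_{q-1})+\sum_{q,i,j}S_q^{ij}(X,\theta,z_1,\dots,z_{q-2}).
\end{equation}
Then $P'$ has the same form, with additional terms $a^2\Pi_i(X,\theta)$. We call these the \emph{identity terms}. They obey the bound \eqref{eq:ball} for $S_2^{ii}$.

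\begin{lemma}\label{lem:match}
The tensors can be chosen so that both $P$ and $P'$ have the moments of $\mathcal N(0,kI)$ up to order $k$.
\end{lemma}

\begin{proof}
We work with formal power series in $\theta$, modulo terms of degree larger than $k$. Let $\Xi$ be the sum of the tensor terms in \eqref{eq:P} after every $z_l$ is replaced by $z_l+\theta$. The Gaussian shift formula shows that the cumulant generating function of $P$ is
\[
\Lambda_P(\theta)=\tfrac k2|\theta|^2+\log\E e^{\Xi}=\tfrac k2|\theta|^2+\sum_{m=1}^k\frac1{m!}\operatorname{cum}_m(\Xi,\dots,\Xi),
\]
and likewise for $P'$. By multilinearity, $\Xi$ is a sum of \emph{pieces}. A piece is one of the tensors with $\theta$ in at least one leg and with distinct vectors among $X,z_1,\dots,z_k$ in its other, \emph{random}, legs. The term $m=1$ is $\sum_qT_q(\theta,\dots,\theta)$.

For $m\ge2$, we use the Leonov--Shiryaev formula \cite{LS}. It expresses the joint cumulant of $m$ pieces as a sum, over all partitions of the random legs that connect the pieces, of the product of the joint cumulants of the parts. A part contributes only if it is a pair of legs containing the same $z_l$, or a set of $p\ge2$ legs containing $X$. In the first case we draw an edge. In the second case we draw a vertex carrying $\kappa_p$, restricted to the blocks of these legs. Thus each term is a diagram with $\theta$ in its free legs. Lemma \ref{lem:diagram} applies, because every piece has a free leg and at most one leg containing $X$.

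Consider the diagrams with $q\le k$ free legs and $e$ random legs. Then $2\le m\le\min\{q,e\}$ and $e\le k^2$. There are at most $k^C$ choices of tensor for each piece, at most $(2k)^e$ ways to place the random legs, and at most $e^e$ partitions. So there are at most $k^{Ce}$ such diagrams. By \eqref{eq:ball} and Lemmas \ref{lem:diagram} and \ref{lem:cum}, each has $\flat$-norm at most $k^{Ce}a^{q+e}$. For $C_1$ large enough, we conclude that
\begin{equation}\label{eq:first}
\Lambda_P(\theta)=\tfrac k2|\theta|^2+\sum_{q=2}^k(T_q+R_q)(\theta,\dots,\theta),\qquad
\|R_q\|_\flat\le a^q\sum_{e\ge2}(k^Ca)^e\le a^q .
\end{equation}

The difference $\Lambda_{P'}-\Lambda_P$ is the sum over the diagrams that contain an identity term. Those with $e=2$ consist of two pieces joined by $\kappa_2=\Sigma$, and they sum to
\[
\tfrac12a^4\langle\theta,\Sigma\Pi\theta\rangle+a^2\sum_{q,i,j}S_q^{ij}(\Sigma\theta,\theta,\dots,\theta).
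\]
In each remaining diagram, fix a cumulant vertex and two of its legs with the largest weights $w_i,w_{i'}$. They lead to two distinct pieces. The second legs of these pieces are free and lie in some blocks $j$ and $j'$. Lemma \ref{lem:cum} and \eqref{eq:ball} improve the bound for this diagram by the factor
\[
w_iw_{i'}\cdot\frac{w_j}{w_i}\cdot\frac{w_{j'}}{w_{i'}}=w_jw_{j'} .
\]
We move these two free legs to the front, with the smaller block index first, and collect terms. The remaining diagrams then sum to $\sum_{q,\,i\le j}R_q^{ij}(\theta,\dots,\theta)$, where the first two legs of $R_q^{ij}$ lie in the blocks $i$ and $j$, and
\[
\|R_q^{ij}\|_\flat\le w_iw_j\,a^q\sum_{e\ge3}(k^Ca)^e\le\tfrac18\,w_iw_j\,a^{q+2}.
\]

The tensors $R_q$ and $R_q^{ij}$ depend polynomially on $(T,S)$. Let $\Sigma_i^{-1}$ be the inverse of $\Sigma$ on block $i$, extended by zero, so that $\|\Sigma_i^{-1}\|\le4/w_i^2$. By the above estimates, the continuous map
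\[
T_q\mapsto-R_q,\qquad
S_q^{ij}\mapsto-\tfrac12a^2\,\mathbf 1_{\{q=2,\,i=j\}}\,\Pi_i-a^{-2}R_q^{ij}(\Sigma_i^{-1}\cdot,\cdot,\dots,\cdot)
\]
sends the compact convex set defined by \eqref{eq:ball} into itself. By Brouwer's theorem, it has a fixed point. There, $\Lambda_P=k|\theta|^2/2$ by \eqref{eq:first}, and $\Lambda_{P'}=\Lambda_P$.
\end{proof}

\begin{lemma}\label{lem:tv}
With this choice of tensors, the laws of $P+G+k^2G'$ and $P'+G+k^2G'$ are within $n^{-4}$ of $\mathcal N(0,(k+1+k^4)I)$ in total variation.
\end{lemma}

\begin{proof}
Let $V$ be $P+G$ or $P'+G$. We first prove an approximate Poincar\'e inequality for $V$. Write $V=\beta(z)+B(z)X+G$, and let $J_l=\partial V/\partial z_l$. We apply Lemma \ref{lem:gauss} to each tensor with all but one of its Gaussian vectors inserted, and to each $S_q^{ij}$ with all of them inserted. Outside an event $\mathcal B$, which depends only on $z$ and has probability at most $e^{-k^4/4}$, these at most $k^C$ tensors have $\flat$-norm at most $(k^2a)^2$. A tensor $S$ of order three satisfies $\E|S(X,\cdot,v)|^2\le\|S\|_\flat^2|v|^2$, since $\Sigma\preceq I$. Hence, outside $\mathcal B$,
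\[
\|B(z)\|\le1\qquad\text{and}\qquad\E[|J_lv|^2\mid z]\le4|v|^2\quad\text{for all }v\text{ and }l.
\]
For such $z$, the vector $BX+G$ has the law of $B(X+G)+(I-BB^T)^{1/2}G'$, so it satisfies \eqref{eq:poinc}. Also, $\nabla_{z_l}\E[u(V)\mid z]=\E[J_l^T\nabla u(V)\mid z]$ has squared norm at most $4\E[|\nabla u(V)|^2\mid z]$. The law of total variance and the Gaussian Poincar\'e inequality in $z$ now give
\begin{equation}\label{eq:weak}
\Var u(V)\le5k\,\E|\nabla u(V)|^2+\E\Big[\mathbf 1_{\mathcal B}\Big(|u(V)|^2+\sum_l\|J_l\|^2|\nabla u(V)|^2\Big)\Big]
\end{equation}
whenever $u$ and $\nabla u$ have polynomial growth. Summing over components extends this to tensor-valued $u$.

Let $\zeta=\sqrt{k+1}\,G''$. By Lemma \ref{lem:match}, $V$ and $\zeta$ have the same moments up to order $k$. Fix a Borel set $E$ and put $\psi(y)=\PP(y+k^2G'\in E)$. We need to bound $\E\psi(V)-\E\psi(\zeta)$. Bessel's inequality for Hermite tensors gives $|\nabla^j\psi|\le\sqrt{j!}\,k^{-2j}$. For $t\in(0,1)$, Gaussian integration by parts gives
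\[
\frac d{dt}\E\psi\big(tV+\sqrt{1-t^2}\,\zeta\big)=\mathcal L(\varphi):=\E\big[\langle V,\varphi(V)\rangle-(k+1)\operatorname{div}\varphi(V)\big],
\]
where $\varphi(v)=\E\nabla\psi(tv+\sqrt{1-t^2}\,\zeta)$. Here $|\nabla^j\varphi|\le1$ for $j\le k$, and $|\nabla^k\varphi|\le k^{-3k/2}$. With $\mathrm i=\sqrt{-1}$, we define the polynomial vector field
\[
p(v)=\sum_{j<k}\frac1{j!}\big\langle\E\nabla^j\varphi(V),\ \E(v+\mathrm i\zeta)^{\otimes j}\big\rangle
\]
and put $u=\varphi-p$. The matching of moments implies that $\mathcal L(p)=0$ and that $\E\nabla^ju(V)=0$ for $j<k$. Moreover, $\nabla^ku=\nabla^k\varphi$.

We have $|\nabla^ju(v)|\le1+\sum_{l<k}\E(|v|+|\zeta|)^l$ for $j\le k$. Both $|V-G|$ and $\|J_l\|$ are at most $n^4(1+|z|)^k$. So $\nabla^ju(V)$ and $J_l$ have $L^8$ norms at most $e^{Ck^3}$. By H\"older's inequality, the last term of \eqref{eq:weak}, applied to $\nabla^ju$, is at most $e^{Ck^3-k^4/8}\le e^{-k^3}$. Thus
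\[
\|\nabla^ju(V)\|_2^2\le5k\,\|\nabla^{j+1}u(V)\|_2^2+e^{-k^3}\qquad(0\le j<k).
\]
Iterating, we find that $\|u(V)\|_2$ and $\|\nabla u(V)\|_2$ are at most $2(\sqrt5/k)^k$. Hence
\[
|\mathcal L(\varphi)|=|\mathcal L(u)|\le4(k+1)\sqrt n\,(\sqrt5/k)^k\le n^{-4},
\]
and integration over $t$ completes the proof.
\end{proof}

Set $Z=a^{-2}(P+G+k^2G')$ and $s^2=a^{-4}(k+1+k^4)\le k^C$. Note that $s$ does not depend on $X$. Shifting a Gaussian vector with covariance at least $I$ by $v$ changes its law by at most $\min\{1,|v|\}$ in total variation. So \eqref{eq:tiny} and Lemma \ref{lem:tv} yield the following.

\begin{proposition}\label{prop:hide}
For every regular $X$ there is a vector $Z$, which is a function of $X$ and of independent Gaussian vectors, such that the laws of $Z$ and $Z+X$ are within $n^{-3}$ of $\mathcal N(0,s^2I)$ in total variation.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:two}}

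After dividing by $k$, we may assume that $X$ is $(1/k)$-sub-Gaussian. In particular, $\E|X|^2\le n$.

We begin by discretizing. Let $\mathcal E$ be the union of $\{|X|>n^2\}$ and an independent event of probability $n^{-2}$. Then $n^{-2}\le\PP(\mathcal E)\le2n^{-2}$, and $|\E[X\mid\mathcal E]|\le n$ by Cauchy--Schwarz. Partition the complement of $\mathcal E$ into finitely many events on which $X$ varies by at most $n^{-3}$. Let $X_0$ be the conditional expectation of $X$ given the resulting partition. Then $X_0$ has finitely many values, $|X_0|\le n^2$, and $\E\min\{1,|X-X_0|\}\le3n^{-2}$.

Given $X_{j-1}$, we draw the label $\alpha_j$ of Lemma \ref{lem:dec}, conditionally independently of all earlier variables, and put $X_j=\E[X_{j-1}\mid\alpha_j]$. By Jensen's inequality, all $X_j$ are $(1/k)$-sub-Gaussian and bounded by $n^2$. Let $\mu$ be the law of $X_{j-1}$ and let $\mu_{\alpha_j}$ be its conditional law. The variational formula for relative entropy gives
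\[
\langle\theta,X_j\rangle\le\mathrm{KL}(\mu_{\alpha_j}\,\|\,\mu)+|\theta|^2/(2k^2)\qquad\text{for all }\theta .
\]
Choosing $\theta=k^2X_j$ and using $k\ge60$, we obtain
\[
\E|X_j|^2\le2k^{-2}I(X_{j-1};\alpha_j)\le\tfrac12\big(\E|X_{j-1}|^2+n^{-7}\big).
\]
So $\E|X_J|^2\le2n^{-7}$ for $J=8k$.

Conditionally on $\alpha_j$, the vector $X_{j-1}-X_j$ is regular. Let $Z_j$ be the vector of Proposition \ref{prop:hide} for it, built from fresh Gaussian vectors, and let $Z_j'=Z_j+X_{j-1}-X_j$. Given $\alpha_j$, the pair $(Z_j,Z_j')$ is independent of all pairs with larger index. So the conditional law of $Z_j$ given $Z_{j+1},\dots,Z_J$ is within $n^{-3}$ of $\mathcal N(0,s^2I)$, and the same holds for the primed vectors. It follows that the laws of
\[
Z=G+\sum_{j=1}^JZ_j\qquad\text{and}\qquad Z+X_0-X_J=G+\sum_{j=1}^JZ_j'
\]
are within $Jn^{-3}$ of $\mathcal N(0,(1+Js^2)I)$. Because of the independent summand $G$, replacing $X_0-X_J$ by $X$ costs at most $3n^{-2}+\E|X_J|$ in total variation.

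Thus the laws of $Z$ and $Z+X$ are both within $1/(2n)$ of this Gaussian law. We couple each of them maximally with an exactly Gaussian vector, undo the scaling, and discard the appended coordinates. This proves the theorem with $L_1=k\sqrt{1+Js^2}\le k^C$. \qed

\section{From noise dampening to a stability estimate}\label{sec:stab}

We return to $\R^D$. For symmetric sets $A$, the next result is the two-summand case of Talagrand's problem with a polylogarithmic dilation.

\begin{proposition}\label{prop:conv}
There is a universal $c>0$ such that, with $L_0=(c\log(2D))^c$, the following holds. For every Borel set $A\subset\R^D$ with $\gamma(A)\ge3/4$, there is an admissible seminorm $\nu$ with $\{\nu\le1/L_0\}\subset A-A$.
\end{proposition}

\begin{proof}
Take $L_1$ from Theorem \ref{thm:two} with $\delta=1/6$. Let $\mathcal S$ be the complement of $L_1(A-A)$, which is symmetric. For a finite symmetric set $\{v_1,\dots,v_M\}\subset\mathcal S$ and $h\in(\R^D)^M$, we put
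\[
\phi_h(z)=\max\big\{0,\ \max_j\,(1+\langle h_j,z-v_j\rangle)\big\}.
\]
Then $\E\phi_h(G)$ is the maximum of $\sum_j\E[\pi_j(G)(1+\langle h_j,G-v_j\rangle)]$ over measurable $\pi_j\ge0$ with $\sum_j\pi_j\le1$. These $\pi$ form a weak-$*$ compact convex set. By the minimax theorem,
\[
\inf_h\E\phi_h(G)=\max\Big\{\sum_j\E\pi_j(G):\ \E[\pi_j(G)(G-v_j)]=0\text{ for all }j\Big\}.
\]
Given a feasible $\pi$, draw an index $\iota$ that equals $j$ with probability $\pi_j(G)$ and is $0$ otherwise. Then $X=\E[G\mid\iota]$ is $1$-sub-Gaussian, and $X=v_\iota\in\mathcal S$ whenever $\iota\ne0$. By Theorem \ref{thm:two}, we have $X=L_1(G_2-G_1)$ with $G_1,G_2\in A$ with probability at least $1/3$. So the maximum is at most $2/3$.

Choose $h$ with $\E\phi_h(G)\le3/4$. The open symmetric convex set $\{z:\phi_h(z)+\phi_h(-z)<2\}$ has Gaussian measure at least $1/4$ and contains no $v_j$. Its gauge $\nu_0$ is a seminorm with $\nu_0(v_j)\ge1$. A symmetric slab of measure at least $1/4$ has half-width at least $1/4$, so $\nu_0\le4|\cdot|$. Hence $\Var\nu_0(G)\le16$. Together with $\PP(\nu_0(G)<1)\ge1/4$, this gives $\E\nu_0(G)\le9$.

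The seminorms with $\nu_0\le4|\cdot|$ and $\E\nu_0(G)\le9$ form a compact set. By the finite intersection property, one of them satisfies $\nu_0\ge1$ on all of $\mathcal S$. The claim follows with $\nu=\nu_0/9$ and any $L_0\ge10L_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Let $f$ and $A$ attain the error $r$, and take $\nu$ from Proposition \ref{prop:conv}. If $\nu(F(x)-F(x'))\le\sigma/L_0$, then $F(x)+\sigma z=F(x')+\sigma z'$ for some $z,z'\in A$. The value of $f$ at this point is within $r$ of both $x$ and $x'$. Hence $\omega_\nu(\sigma/L_0)\le2r$.

Conversely, let $\nu$ be admissible. Then $A=\{\nu\le4\}$ has measure at least $3/4$. Let $f(y)$ be any $x'\in K$ with $\nu(y-F(x'))\le4\sigma$, whenever one exists. For $y=F(x)+\sigma z$ with $z\in A$, this gives $\|f(y)-x\|\le\omega_\nu(8\sigma)$.
\end{proof}

\section{Learning an almost optimal robust-to-noise neural network}\label{sec:nn}

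A ReLU network is a composition of affine maps and of $\varrho(t)=\max\{0,t\}$, applied to each component. Its size is the number of non-zero weights. We let the last affine map take values in $\mathcal X$.

Assume that $\omega_\nu(\tau)\le\rho$ for some admissible $\nu$, which need not be known. Choose $x_1,\dots,x_N\in K$ so that the points $y_i=F(x_i)$ form a Euclidean $\tau/16$-net of $F(K)$. We call an ordered pair $(i,j)$ \emph{far} if $\|x_i-x_j\|>\rho$. The trainable weights are one vector for each far pair, taken from the compact convex set
\[
\mathcal H=\big\{h=(h_{ij}):\ |h_{ij}|\le2,\ \langle h_{ij},y_j-y_i\rangle=\tau\big\}.
\]
With empty maxima equal to $0$, we define
\[
s_i(y)=\max_{j:\,(i,j)\text{ far}}|\langle h_{ij},y-y_i\rangle|,\qquad
\nu_h(e)=\max_is_i(y_i+e)=\max_{(i,j)\text{ far}}|\langle h_{ij},e\rangle| .
\]
The network $\Phi_h$ computes $c_0=1$ and
\[
a_i=\varrho(2-4s_i(y)/\tau),\qquad c_i=\varrho(1-a_1-\dots-a_i),\qquad
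\mathrm R(\Phi_h)(y)=c_Nx_1+\sum_{i=1}^N(c_{i-1}-c_i)x_i .
\]
A maximum of $N$ numbers takes $\mathcal O(\log N)$ layers and $\mathcal O(N)$ weights. So $\Phi_h$ has depth $\mathcal O(\log(2N))$ and $\mathcal O(N^2D)$ weights in its hidden layers.

We train on perturbed data. The loss for a noise sample $G$ is $\max_is_i(F(x_i)+G)=\nu_h(G)$, which is convex in $h$. We start anywhere in $\mathcal H$ and take $m$ projected subgradient steps of size $4N/\sqrt{Dm}$, each with a fresh sample. Let $\bar h$ be the average of the iterates.

\begin{theorem}\label{thm:train}
There is a universal $c>0$ such that the following holds. The set $\mathcal H$ is non-empty. If $p\in(0,1)$ and $m\ge16N^2D/p^2$, then with probability at least $1-p$ the trained network has the following property. For every $\delta\in(0,1)$ and every $c\tau/\sqrt{\log(2/\delta)}$-sub-Gaussian vector $\eta$,
\[
\PP\Big(\sup_{x\in K}\ \sup_{|e|\le\tau/32}\|\mathrm R(\Phi_{\bar h})(F(x)+\eta+e)-x\|\le2\rho\Big)\ge1-\delta .
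\]
Moreover, $\mathrm R(\Phi_{\bar h})$ takes values in the convex hull of $K$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The same network handles clean data, all smaller noise levels, non-Gaussian noise, and an additional adversarial perturbation $e$.
\item If $F$ is Lipschitz on a bounded subset of $\R^d$, as in \cite{LP}, then $N=\mathcal O(\tau^{-d})$ for $\tau\to0$. So size and training time are polynomial in $1/\tau$. For infinite-dimensional $K$, the number $N$ can be exponentially large. We claim almost optimal error, not optimal size.
\item Only the first layer is trained, and the loss differs from the squared loss used in the experiments of \cite{LP}.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:train}]
A far pair satisfies $\nu(y_j-y_i)>\tau$. By the Hahn--Banach theorem, there is $h^*_{ij}$ with $|\langle h^*_{ij},\cdot\rangle|\le\nu$ and $\langle h^*_{ij},y_j-y_i\rangle=\tau$. By \eqref{eq:lip}, $h^*\in\mathcal H$. Moreover, $\mathcal R(h):=\E\nu_h(G)$ satisfies $\mathcal R(h^*)\le1$.

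The set $\mathcal H$ has diameter at most $4N$, and the subgradients of the loss have norm at most $|G|$. The standard bound for averaged projected stochastic subgradient descent \cite{NJLS} therefore gives
\[
\E\mathcal R(\bar h)-\min_{\mathcal H}\mathcal R\le4N\sqrt{D/m}\le p .
\]
By Markov's inequality, $\mathcal R(\bar h)\le2$ with probability at least $1-p$. We fix such an $h=\bar h$.

By \cite[Theorem 1.1]{vH}, every $1$-sub-Gaussian $\xi$ satisfies $\E\phi(\xi)\le\E\phi(CG)$ for all convex $\phi$, with $C$ universal. As $\nu_h$ is $2$-Lipschitz, Gaussian concentration gives $\E e^{t\nu_h(\xi)}\le e^{2Ct+2C^2t^2}$ for $t\ge0$. For $c$ small enough, it follows that $\nu_h(\eta)\le\tau/16$ with probability at least $1-\delta$.

Assume this event, and let $y=F(x)+\eta+e$ with $|e|\le\tau/32$. Choose $i$ with $|F(x)-y_i|\le\tau/16$. Then $\|x-x_i\|\le\rho$ by \eqref{eq:lip}, and $\nu_h(y-y_i)\le\tau/4$. Hence $a_i\ge1$ and $c_N=0$. If $(j,i)$ is far, then
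\[
s_j(y)\ge\langle h_{ji},y_i-y_j\rangle-\nu_h(y-y_i)\ge3\tau/4 ,
\]
so $a_j=0$ and $c_{j-1}=c_j$. The sequence $(c_j)$ is always non-increasing and non-negative, so the output is always a convex combination of the $x_j$. Here it involves only points within $\rho$ of $x_i$, and it is therefore within $2\rho$ of $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
The error $2r$ is attainable at level $\sigma$. Theorem \ref{thm:char} gives an admissible $\nu$ with $\omega_\nu(\sigma/L_0)\le4r$. We apply Theorem \ref{thm:train} with $\tau=\sigma/L_0$, $\rho=4r$, and $p=0.01$. The error is at most $8r$ outside an event of probability $\delta$, and it never exceeds $\diam K$. Both parts follow once $L$ is at least a sufficiently large constant multiple of $L_0$.
\end{proof}

\end{document}
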